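# BLENDS OF MASTER FUNDS AND THE PRICE OF DIVERSITY IN DEVIATION MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

When classes of investors minimize different deviation measures, each class has its own master fund, and in a market that clears, the market portfolio is a blend of those funds. We ask how far such a blend can be from being anyone's master fund. The setting has one period, finitely many instruments, common beliefs and unrestricted short sales.

Suppose that the ratio of any two of $m$ deviation measures varies by a factor of at most $\kappa>1$. Then, for at least one class, the blend achieves at least the fraction $1/\Lambda$ of the best ratio of risk premium to deviation, where
$$\Lambda=\frac{1+\kappa^{1/m}+\dots+\kappa^{(m-1)/m}}{m}<\frac{\kappa-1}{\ln\kappa}.$$
This constant is exact. For suitable mixed CVaR deviations there is an arbitrage-free market in which some portfolio has the price and the centered distribution of the market portfolio, but $\Lambda$ times its premium. The exact constant is also found for every prescribed division of the premium among the classes. The proof rests on a sharp inequality for the diagonal of a positive stochastic matrix.

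If all investors use CVaR deviations with levels between $\alpha$ and $\beta$, the exact constant for any number $m\ge2$ of classes is $(1+\sqrt\kappa)/2$, with $\kappa$ the odds ratio of the two levels. If one class uses standard deviation and another uses CVaR, no finite constant exists.

**Keywords:** *deviation measures, master fund, basic fund, market portfolio, conditional value-at-risk, stochastic dominance, Hilbert's projective metric, Perron root.*

## 1 Introduction

In mean-variance theory all investors hold the same risky fund. The market portfolio is therefore that fund, and it is efficient. Rockafellar, Uryasev and Zabarankin [15] showed that the one-fund theorem survives when standard deviation is replaced by a general deviation measure in the sense of [14]. The fund then depends on the measure, and they stressed that it loses its standing as the portfolio of the whole market. They later established the existence of equilibrium among investors with different deviation measures [16]. In such an equilibrium the market portfolio is a blend of several master funds.

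How good is the blend? One might hope that it is the master fund of some representative deviation measure. That is the premise when a mixed CVaR deviation is calibrated to a market index [9], and it is what would be needed to apply inverse portfolio analysis [7] to the market as a whole. Failing this, one would like to know that the blend is nearly optimal when the investors nearly agree.

The closest earlier work is that of Dybvig and Ross [5]. For expected utility, they showed by example that the set of efficient portfolios need not be convex, so that the market portfolio can be inefficient. The convexity question is reviewed and extended in [10], and Post [13] developed empirical tests of efficiency for a given portfolio. We know of no result that determines how large the inefficiency produced by aggregation can be in terms of the disagreement among investors. We determine it here for deviation measures.

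Disagreement is measured by the largest factor $\kappa$ by which the ratio of two of the measures varies. Our main result is a product inequality that links $\kappa$, the classes' shares of the market premium, and the efficiencies they assign to the blend. It yields the constant in the abstract. A connectedness argument then replaces the number of classes by one less than the number of risky instruments, provided averages of the given measures are admitted as judges. For investors who use CVaR, a better bound holds that does not depend on either number.

Each of these bounds is attained in an arbitrage-free market with finitely many scenarios. There the market portfolio has a "twin" with the same price, whose return has the same distribution shifted upward. Comparing portfolios of equal distribution is in the spirit of Dybvig [4], and it makes the loss visible to every investor who cares only about distributions. For example, if investors use CVaR deviations at levels between 1% and 5%, a twin can earn about 1.64 times the market's risk premium, and no more. The examples also show that the master funds of negative type and the threshold gaps found in [15] are compatible with market clearing.

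The matrix inequality behind these results may be of separate interest. The number $\ln\kappa$ is a projective diameter in the sense of Birkhoff [2]. It is known to control the second eigenvalue of a positive matrix, by Hopf's inequality [8], and the total variation distance between two probability vectors, by the sharp bound of Cohen and Fausti [3]. We obtain sharp control of the trace, and hence of the common overlap of many probability vectors.

## 2 Portfolio Framework

A *deviation measure* will be a finite sublinear functional $\mathcal D$ on $\mathcal L^2(\Omega)$ that vanishes on constants and is positive on all other random variables. It is *law-invariant* if $\mathcal D(X)$ depends only on the distribution of $X$. Besides standard deviation $\sigma$, our examples are the CVaR deviations
$$\mathcal C_\gamma(X)=\mathrm{CVaR}_\gamma(X-EX)=\frac1\gamma\int_0^\gamma\big(EX-q_X(u)\big)\,du,\qquad 0<\gamma<1, \tag{1}$$
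where $q_X$ is the quantile function. A finite convex combination of these is a *mixed CVaR deviation*. Such measures are law-invariant, and they are coherent in the sense of [15].

The market has a risk-free rate $r_0$ and $n$ risky instruments, with rates of return $r=(r_1,\dots,r_n)$ and means $\bar r$. Write $e=(1,\dots,1)$. A portfolio $x\in\mathbb R^n$ has price $x^\top e$, and its premium and deviation are
$$\Delta(x)=x^\top(\bar r-r_0e),\qquad f_{\mathcal D}(x)=\mathcal D(x^\top r).$$
We keep the standing assumptions of [15].

**Basic Assumptions.**

(A1) The gain $x^\top r$ is nonconstant for every $x\ne0$.

(A2) The vector $\bar r$ is not a multiple of $e$.

By [15, Propositions 4 and 5], $f_{\mathcal D}$ is continuous and has bounded level sets. Its minimum $\bar\delta_{\mathcal D}$ over the hyperplane $\{\Delta=1\}$ is positive and is attained on a compact convex set, whose elements are the *basic funds*. An investor who minimizes $\mathcal D$ subject to a positive premium target holds a positive multiple of a basic fund. A basic fund of nonzero price can be rescaled to price $1$ or $-1$, and is then a *master fund* of positive or negative type. We work with basic funds so as to include price zero.

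**Definition 1** (blends and efficiency). *A blend for $\mathcal D_1,\dots,\mathcal D_m$ is a portfolio $x^*=x^1+\dots+x^m$ in which each $x^j$ is a positive multiple of a basic fund for $\mathcal D_j$. Its shares are $s_j=\Delta(x^j)/\Delta(x^*)$. The efficiency of a portfolio $x$ with $\Delta(x)>0$ is*
$$\mathrm{eff}_{\mathcal D}(x)=\frac{\bar\delta_{\mathcal D}\,\Delta(x)}{f_{\mathcal D}(x)}\in(0,1].$$

The shares are positive and sum to $1$. Efficiency is the ratio of premium to deviation, expressed as a fraction of the best ratio available. Whenever optimizing investors together hold the supply of risky instruments, that supply is a blend. This is the only feature of equilibrium we shall use.

**Definition 2** (disparity). *The disparity of $\mathcal D_1,\dots,\mathcal D_m$ is the least $\kappa\in[1,\infty]$ such that*
$$\mathcal D_i(X)\,\mathcal D_k(X')\le\kappa\,\mathcal D_i(X')\,\mathcal D_k(X) \tag{2}$$
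*for all $i,k$ and all nonconstant $X,X'$.*

Multiplying a deviation measure by a positive constant affects neither its funds, nor efficiencies, nor disparity. For $\kappa>1$ and shares $s$, let $\Lambda(s,\kappa)$ be the unique positive solution $\Lambda$ of
$$\prod_{j=1}^m\Big(1+\frac{(\kappa-1)s_j}{\Lambda}\Big)=\kappa. \tag{3}$$
The left side decreases in $\Lambda$. When $m\ge2$ it exceeds $\kappa$ at $\Lambda=1$, so then $\Lambda(s,\kappa)>1$. By the inequality of arithmetic and geometric means, $\Lambda(s,\kappa)$ is largest for equal shares, where it equals
$$\Lambda_m(\kappa)=\frac{\kappa-1}{m(\kappa^{1/m}-1)}=\frac1m\sum_{k=0}^{m-1}\kappa^{k/m}. \tag{4}$$
We have $\Lambda_1=1$ and $\Lambda_2=(1+\sqrt\kappa)/2$, and $\Lambda_m$ increases with $m$ to $(\kappa-1)/\ln\kappa$.

**Definition 3** (twins). *Let $\Delta(x)>0$ and $\lambda>1$. A portfolio $y$ is a $\lambda$-twin of $x$ if it has the same price and $y^\top r$ has the distribution of $x^\top r+(\lambda-1)\Delta(x)$.*

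**Proposition 1** (twins limit efficiency). *If $x$ has a $\lambda$-twin, then $\mathrm{eff}_{\mathcal D}(x)\le1/\lambda$ for every law-invariant deviation measure $\mathcal D$.*

**Proof.** The twin has $\Delta(y)=\lambda\Delta(x)$ and $f_{\mathcal D}(y)=f_{\mathcal D}(x)$. Hence $\lambda\,\mathrm{eff}_{\mathcal D}(x)=\mathrm{eff}_{\mathcal D}(y)\le1$. □

## 3 An Inequality for Positive Matrices

If every class evaluates the holding of every class, the result is a square matrix with positive entries. We need a lower bound for its diagonal, and we begin with a statement suited to induction.

A *closed walk* is a sequence of steps $(i_1,i_2),(i_2,i_3),\dots,(i_k,i_1)$ with $k\ge1$, in which indices may repeat. Its *$B$-weight* is the product of the corresponding entries of a matrix $B$.

**Proposition 2** (closed walks). *Let $0<t<1$. Let $B$ be an $m\times m$ matrix with positive entries for which every closed walk has $B$-weight at most $t$. If $w_1,\dots,w_m>0$ satisfy $\sum_jB_{ij}w_j\ge1$ for every $i$, then*
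$$t\prod_{j=1}^m\big(1+(1-t)w_j\big)\ge1. \tag{5}$$

**Proof.** We use induction on $m$. Put $a=tw_m$ and
$$t'=t\big(1+(1-t)w_m\big)=(1-a)t+a.$$
If $a\ge1$, then $t'\ge1$ and (5) holds. This covers $m=1$, because then $tw_1\ge B_{11}w_1\ge1$.

Suppose $a<1$, so that $1-t'=(1-t)(1-a)>0$. For $i,j<m$ define
$$B'_{ij}=(1-a)B_{ij}+w_mB_{im}B_{mj},\qquad w'_j=\frac{w_j}{1-a}.$$
Since $B_{mm}\le t$, the hypothesis on row $m$ gives $\sum_{j<m}B_{mj}w_j\ge1-a$. Consequently
$$\sum_{j<m}B'_{ij}w'_j\ge\sum_{j<m}B_{ij}w_j+B_{im}w_m\ge1.$$

We claim that every closed walk in $\{1,\dots,m-1\}$ has $B'$-weight at most $t'$. Write
$$B'_{ij}=B_{ij}(1-a+au_{ij}),\qquad u_{ij}=\frac{B_{im}B_{mj}}{tB_{ij}}.$$
Let $z\le t$ be the $B$-weight of the walk. Suppose that exactly $k$ of its steps have $u_{ij}>1$, and let $U$ be the product of $u_{ij}$ over those steps. Then
$$zU\le1. \tag{6}$$
This is clear if $k=0$. Otherwise replace each of the $k$ steps $(i,j)$ by the detour $(i,m),(m,j)$. The new walk has $B$-weight $zUt^k$. It splits at its visits to $m$ into $k$ closed walks, so this weight is at most $t^k$, which gives (6).

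For $u,v\ge1$ we have
$$(1-a+au)(1-a+av)=1-a+auv-a(1-a)(u-1)(v-1)\le1-a+auv.$$
Steps with $u_{ij}\le1$ have $1-a+au_{ij}\le1$. The $B'$-weight of the walk is therefore at most
$$z(1-a+aU)\le(1-a)t+a=t',$$
as claimed.

The induction hypothesis now yields $t'\prod_{j<m}(1+(1-t')w'_j)\ge1$. Since $(1-t')w'_j=(1-t)w_j$, this is (5). □

The passage from $B$ to $B'$ is modeled on the familiar elimination of a state from a Markov chain [12]. What makes it work here is (6): a walk with many detours costs no more in the estimate than a walk with one.

The *cross ratios* of a positive matrix $P$ are the numbers $P_{ij}P_{kl}/(P_{il}P_{kj})$. They are unchanged when rows or columns are rescaled.

**Theorem 1** (diagonal of a stochastic matrix). *Let $P$ be an $m\times m$ matrix with positive entries, row sums $1$, and cross ratios at most $\kappa$, where $\kappa>1$. Then*
$$\prod_{j=1}^m\big(1+(\kappa-1)P_{jj}\big)\ge\kappa. \tag{7}$$

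**Proof.** The hypothesis includes $P_{ij}P_{jl}\le\kappa P_{il}P_{jj}$. Applying this $k-1$ times along a closed walk of $k$ steps gives
$$P_{i_1i_2}P_{i_2i_3}\cdots P_{i_ki_1}\le\kappa^{k-1}P_{i_1i_1}\cdots P_{i_ki_k}.$$
Set $w_j=\kappa P_{jj}$ and $B_{ij}=P_{ij}/w_j$. Every closed walk then has $B$-weight at most $1/\kappa$, and $\sum_jB_{ij}w_j=1$. Proposition 2 with $t=1/\kappa$ gives (7). □

**Corollary** (Perron root and trace). *If a positive $m\times m$ matrix $Q$ has cross ratios at most $\kappa$, where $\kappa>1$, then its Perron root $\rho$ satisfies $\rho\le\Lambda_m(\kappa)\operatorname{tr}Q$.*

**Proof.** Let $v$ be a positive eigenvector, and apply (7) to $P_{ij}=Q_{ij}v_j/(\rho v_i)$. The inequality of the means gives $\big(1+(\kappa-1)\operatorname{tr}Q/(m\rho)\big)^m\ge\kappa$. □

The matrices (14) below, with equal shares, give equality. For $m=2$ the corollary also follows from Hopf's inequality [8].

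Theorem 1 bounds the Doeblin coefficient $\sum_j\min_iP_{ij}$ as well; see [11] for this measure of overlap. Given a positive stochastic matrix with $m$ columns and cross ratios at most $\kappa$, form a square matrix whose $j$th row is a row that minimizes column $j$. Its trace is the Doeblin coefficient, which is therefore at least $1/\Lambda_m(\kappa)>\ln\kappa/(\kappa-1)$.

## 4 Efficiency of Blends

We can now say how much is lost by blending.

**Theorem 2** (price of diversity). *Let $\mathcal D_1,\dots,\mathcal D_m$ have disparity at most $\kappa$, where $1<\kappa<\infty$. Let $x^*$ be a blend with shares $s$, and write $\mathrm{eff}_j=\mathrm{eff}_{\mathcal D_j}(x^*)$. Then*
$$\prod_{j=1}^m\big(1+(\kappa-1)\,s_j\,\mathrm{eff}_j\big)\ge\kappa. \tag{8}$$
*In particular,*
$$\max_j\mathrm{eff}_j\ge\frac1{\Lambda(s,\kappa)},\qquad \sum_{j=1}^m s_j\,\mathrm{eff}_j\ge\frac1{\Lambda_m(\kappa)}>\frac{\ln\kappa}{\kappa-1}. \tag{9}$$
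*If the measures are law-invariant, $x^*$ has no $\lambda$-twin with $\lambda>\Lambda(s,\kappa)$.*

**Proof.** Let $X_j=x^{j\top}r$ and $M=\sum_jX_j=x^{*\top}r$. These are nonconstant by A1. Optimality of $x^j$ means that $\mathcal D_j(X_j)=\bar\delta_{\mathcal D_j}\Delta(x^j)$, so
$$\frac{\mathcal D_j(X_j)}{\mathcal D_j(M)}=s_j\,\mathrm{eff}_j. \tag{10}$$
By (2), the matrix $P_{ij}=\mathcal D_i(X_j)/\sum_k\mathcal D_i(X_k)$ satisfies the hypotheses of Theorem 1. Subadditivity and (10) give $P_{jj}\le s_j\,\mathrm{eff}_j$, and (8) follows.

The first part of (9) comes from comparing (8) with (3), and the second from the inequality of the means. The last assertion follows from Proposition 1. □

Only the gains $X_1,\dots,X_m$ entered the proof. In a particular market it is therefore enough to know (2) for those random variables.

When there are many classes but few instruments, the blend fares better under a suitable average of the measures.

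**Theorem 3** (few instruments). *Under the assumptions of Theorem 2, some convex combination $\mathcal D$ of $\mathcal D_1,\dots,\mathcal D_m$ has $\mathrm{eff}_{\mathcal D}(x^*)\ge1/\Lambda_{n-1}(\kappa)$. In particular, when $n=2$ the blend is a positive multiple of a basic fund for $\mathcal D$.*

**Proof.** For $\theta$ in the unit simplex $\Theta\subset\mathbb R^m$, put $\mathcal D_\theta=\sum_j\theta_j\mathcal D_j$. Inequality (2) is bilinear in the two measures, so it holds for any two of the $\mathcal D_\theta$.

Let $\Gamma$ be the set of pairs $(\theta,x)$ such that $x$ is a basic fund for $\mathcal D_\theta$. It is closed by continuity. It is bounded because its points satisfy $\min_jf_{\mathcal D_j}(x)\le\max_jf_{\mathcal D_j}(x^0)$, where $x^0$ is any fixed portfolio of premium $1$.

The section of $\Gamma$ over each $\theta$ is nonempty and convex. A partition of $\Gamma$ into two nonempty compact sets would therefore project to such a partition of $\Theta$, which is impossible. Hence $\Gamma$ is connected, and so is its projection $\Sigma$ into the $(n-1)$-dimensional hyperplane $\{\Delta=1\}$.

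The point $x^*/\Delta(x^*)$ lies in the convex hull of $\Sigma$. By Fenchel's refinement of Carathéodory's theorem, every point in the convex hull of a connected subset of $\mathbb R^d$ is a convex combination of at most $d$ points of that subset [17, Theorem 2.29]. Thus $x^*$ is also a blend for at most $n-1$ of the measures $\mathcal D_\theta$. Apply Theorem 2 to this representation. □

We turn to investors who differ in their CVaR levels. Say that $\mathcal D$ is *governed by* $[\alpha,\beta]$ if $\mathcal D(X)\le\mathcal D(X')$ whenever $\mathcal C_\gamma(X)\le\mathcal C_\gamma(X')$ for all $\gamma\in[\alpha,\beta]$. This covers CVaR deviations with levels in the interval, their mixtures, and maxima of such mixtures. Write $o(\gamma)=\gamma/(1-\gamma)$ for the odds of a level.

**Theorem 4** (a window of CVaR levels). *Let $0<\alpha<\beta<1$ and $\kappa=o(\beta)/o(\alpha)$. If $\mathcal D_1,\dots,\mathcal D_m$ are governed by $[\alpha,\beta]$, then every blend satisfies*
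$$\sum_{j=1}^ms_j\,\mathrm{eff}_{\mathcal D_j}(x^*)\ge\frac2{1+\sqrt\kappa},$$
*whatever $m$ and $n$ may be.*

**Proof.** By (1), the function $G(\gamma)=\gamma\,\mathcal C_\gamma(X)$ is concave and vanishes at $0$ and $1$. Hence $G(\gamma)/\gamma=\mathcal C_\gamma(X)$ is nonincreasing, while $G(\gamma)/(1-\gamma)=o(\gamma)\mathcal C_\gamma(X)$ is nondecreasing.

For $\gamma\in[\alpha,\beta]$, define $t(\gamma)\in[0,1]$ by $o(\gamma)=o(\alpha)\kappa^{t(\gamma)}$, and put $\hat{\mathcal C}_\gamma=\sqrt{o(\gamma)}\,\mathcal C_\gamma$. The two monotonicity properties say that
$$\hat{\mathcal C}_\gamma\le\kappa^{|t(\gamma)-t(\gamma')|/2}\,\hat{\mathcal C}_{\gamma'}. \tag{11}$$

Take $X_j$ and $M$ as in the proof of Theorem 2. Let $y_j>0$ be the minimum of $\mathcal C_\gamma(X_j)/\mathcal C_\gamma(M)$ over $[\alpha,\beta]$, attained at $\gamma_j$. Since $\mathcal D_j$ is governed by the interval, $\mathcal D_j(y_jM)\le\mathcal D_j(X_j)$. By (10), $y_j\le s_j\,\mathrm{eff}_{\mathcal D_j}(x^*)$, so it suffices to bound $\sum_jy_j$ from below.

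Put $t_j=t(\gamma_j)$ and $b_j=\hat{\mathcal C}_{\gamma_j}(M)$. Subadditivity, (11), and convexity of the exponential give
$$b_i\le\sum_j\hat{\mathcal C}_{\gamma_i}(X_j)\le\sum_j\kappa^{|t_i-t_j|/2}y_jb_j\le\sum_j\big(1+(\sqrt\kappa-1)|t_i-t_j|\big)y_jb_j.$$
Multiply by $y_ib_i$ and sum over $i$. Two independent random variables in $[0,1]$ with a common distribution function $F$ have mean distance $\int_0^12F(1-F)\le1/2$. Using this with masses proportional to $y_jb_j$ at the points $t_j$, and then the Cauchy–Schwarz inequality, we get
$$\sum_iy_ib_i^2\le\frac{1+\sqrt\kappa}2\Big(\sum_iy_ib_i\Big)^2\le\frac{1+\sqrt\kappa}2\Big(\sum_iy_i\Big)\Big(\sum_iy_ib_i^2\Big).$$
Cancelling the common factor completes the proof. □

## 5 Markets in Which the Bounds Are Attained

The preceding bounds consult only the investors' own measures and their averages. It is conceivable that some other law-invariant measure always rates the blend more highly. We rule this out by constructing twins.

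From now on $\Omega=[0,1]$ with Lebesgue measure, written $|\cdot|$, and null sets are ignored. Call a market *regular* if it satisfies A1 and A2, its returns take finitely many values, all greater than $-1$, and no $x\ne0$ has $x^\top(r-r_0e)\ge0$ almost surely. A regular market thus has limited liability and no arbitrage.

**Proposition 3** (markets built from payoffs). *Let $X_1,\dots,X_m,Y$ take finitely many values and be linearly independent modulo constants. Suppose $Y$ has the distribution of $M=\sum_jX_j$. Let $\mu$ be a linear functional on their span $\mathcal V$, with all $\mu(X_j)>0$ and $\mu(Y)=\lambda\mu(M)$ for some $\lambda>1$. Let $r_0>-1$, and let $\pi_1,\dots,\pi_m$ be real numbers with sum $1$.*

*Then there are a regular market with $n=m+1$ risky instruments, a number $\varepsilon>0$, and a linear isomorphism $x\mapsto V_x$ of $\mathbb R^n$ onto $\mathcal V$ such that*
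$$\Delta(x)=\varepsilon^2\mu(V_x),\qquad f_{\mathcal D}(x)=\varepsilon\mathcal D(V_x)\quad\text{for every }\mathcal D. \tag{12}$$
*The portfolios $x^j$ corresponding to the $X_j$ have the following properties.*

(a) *The price of $x^j$ is $\pi_j$. The sum $\sum_jx^j$ is the equally weighted portfolio $e/n$, and it has a $\lambda$-twin.*

(b) *If $\mathcal D\ge\mu$ on $\mathcal V$ and $\mathcal D(X_i)=\mu(X_i)$, then $x^i$ is a positive multiple of a basic fund for $\mathcal D$.*

(c) *Suppose also that $\mathcal D\ge\mu'$ on $\mathcal V$ for all linear $\mu'$ near $\mu$ with $\mu'(X_i)=\mu(X_i)$. Then the basic fund is unique. It remains unique, and a positive multiple of $x^i$, under small changes of $r_0$ and $\bar r$ that keep $r-\bar r$ fixed.*

**Proof.** Define a linear functional $\pi$ on $\mathcal V$ by $\pi(X_j)=\pi_j$ and $\pi(Y)=1$. In the hyperplane $\{\pi=1\}$, take a simplex with barycenter $M$ and vertices $V_1,\dots,V_n$. The vertices form a basis of $\mathcal V$. Put $V_x=\sum_kx_kV_k$ and
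$$r_k=r_0+\varepsilon(V_k-EV_k)+\varepsilon^2\mu(V_k).$$
Then $x^\top e=\pi(V_x)$ and
$$x^\top(r-r_0e)=\varepsilon(V_x-EV_x)+\varepsilon^2\mu(V_x).$$
This gives A1, (12) and (a), with the twin corresponding to $Y$. Assumption A2 holds because $M$ and $Y$ give portfolios of equal price and unequal premium.

For small $\varepsilon$, all returns exceed $-1$. The function $EV-\inf V$ is continuous, positively homogeneous and positive on $\mathcal V\setminus\{0\}$. For small $\varepsilon$ it therefore exceeds $\varepsilon\mu(V)$ there, which excludes arbitrage.

By (12), basic funds correspond to the minimizers of $\mathcal D(V)/\mu(V)$ over $\mu(V)>0$. This proves (b). In (c), suppose that $\mathcal D(V)=\mu(V)$ for some $V$ that is not a multiple of $X_i$. Then some admissible $\mu'$ has $\mu'(V)>\mathcal D(V)$, a contradiction. Finally, the hypotheses of (b) and (c) pass from $\mu$ to every nearby functional, once that functional is rescaled to agree with $\mu$ at $X_i$. This gives the stability assertion. □

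We shall describe mixed CVaR deviations in the standard spectral manner; compare [1, 14]. A *generator* is a nonzero, concave, piecewise linear function $g$ on $[0,1]$ with $g(0)=g(1)=0$. Put
$$\mathcal D_g(X)=\int_{-\infty}^{\infty}g\big(|\{X\le z\}|\big)\,dz.$$
The tent function $T_\gamma(u)=\min\{u/\gamma,1\}-u$ yields $\mathcal C_\gamma$. Every generator is a positive combination of tents, as one sees by matching the jumps of the slope. Hence $\mathcal D_g$ is a positive multiple of a mixed CVaR deviation. Note that $\mathcal D_g(-c1_A)=c\,g(|A|)$ for $c>0$.

Call a bounded function $Z$ *admissible for $g$* if $EZ=0$ and $\int_AZ\le g(|A|)$ for every event $A$. For bounded $V$ we then have
$$\phi_Z(V):=-E[ZV]=\int_{-\infty}^\infty\Big(\int_{\{V\le z\}}Z\Big)\,dz\le\mathcal D_g(V). \tag{13}$$
The admissible functions form a convex set. It contains every rearrangement of the slope $g'$, because $g'$ is nonincreasing.

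**Theorem 5** (attainment of the bounds). *Fix $m\ge2$, $1<\kappa<\infty$, shares $s$, a rate $r_0>-1$, and real numbers $\pi_1,\dots,\pi_m$ with sum $1$. Let $\Lambda=\Lambda(s,\kappa)$. There are mixed CVaR deviations $\mathcal D_1,\dots,\mathcal D_m$ of disparity $\kappa$, and a number $\eta>0$, such that for each $\lambda\in(\Lambda-\eta,\Lambda]$ some regular market with $n=m+1$ risky instruments has the following properties.*

(a) *The portfolio $x^*=e/n$ is a blend with shares $s$, in which the holding $x^j$ has price $\pi_j$.*

(b) *The portfolio $x^*$ has a $\lambda$-twin.*

(c) *If $\lambda<\Lambda$, each $\mathcal D_j$ has a unique basic fund, whose direction is unaffected by small changes of $r_0$ and $\bar r$.*

*When $m=2$ and $\kappa=o(\beta)/o(\alpha)$, one can take $\mathcal D_1=\mathcal C_\beta$ and $\mathcal D_2=\mathcal C_\alpha$.*

**Proof.** *Step 1: an extremal matrix.* Put $z_1=1$ and $z_{j+1}=z_j\big(1+(\kappa-1)s_j/\Lambda\big)$. By (3), $1=z_1<\dots<z_{m+1}=\kappa$. Define
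$$Q_{ij}=\begin{cases}s_jz_j/z_i&\text{if }j\ge i,\\ \kappa s_jz_j/z_i&\text{if }j<i.\end{cases} \tag{14}$$
Since $s_jz_j=\Lambda(z_{j+1}-z_j)/(\kappa-1)$, the row sums telescope, and we find
$$Q_{jj}=s_j,\qquad Q_{ij}>s_j\ \ (i\ne j),\qquad\sum_jQ_{ij}=\Lambda. \tag{15}$$
Up to rescaling of rows and columns, $Q$ has entries $\kappa$ below the diagonal and $1$ elsewhere. Its cross ratios therefore lie in $\{1/\kappa,1,\kappa\}$, and $Q_{12}Q_{21}=\kappa Q_{11}Q_{22}$.

*Step 2: the generators.* We shall choose blocks $[a_j,b_j]$ with $0\le a_1<b_1<\dots<a_m<b_m\le1$. Let $u_j$ be the midpoint of block $j$, and let $J_j$ and $K_j$ be its left and right halves.

We shall also choose nonoverlapping intervals $L_j$ with $|L_j|=|J_j|$. Each $L_j$ is to lie in one of the two gaps adjacent to its block, $[b_{j-1},a_j]$ or $[b_j,a_{j+1}]$, where $b_0=0$ and $a_{m+1}=1$. Finally, we need numbers $c_j>0$ and generators $g_i$ such that, for all $i,j$:

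(G1) $g_i$ is affine on $[a_j,b_j]$, and $c_jg_i(u_j)=Q_{ij}$;

(G2) the number $d_{ij}=c_j\big|\int_{L_j}g_i'-\int_{J_j}g_i'\big|$ satisfies $Q_{ij}-d_{ij}<s_j$.

For general $m$, take a small $\tau>0$ and put
$$b_j=\tau^{4(m-j)+2},\qquad a_j=\tau^2b_j,\qquad c_j=\frac2{\sqrt{a_j}+\sqrt{b_j}}.$$
Then $b_j=\tau^2a_{j+1}$. Let $L_j$ begin at $b_j$. Let $g_i$ interpolate linearly between the values
$$g_i(0)=0,\qquad g_i(a_j)=Q_{ij}\sqrt{a_j},\qquad g_i(b_j)=Q_{ij}\sqrt{b_j},\qquad g_i(1)=0.$$
The segment ending at a knot $t\in\{a_j,b_j\}$ has slope $(Q_{ij}+O(\tau))/\sqrt t$, and the last segment has negative slope. Consecutive knots differ by the factor $\tau^{-2}$, so $g_i$ is concave for small $\tau$.

Property G1 is immediate. Moreover,
$$c_j\int_{J_j}g_i'=Q_{ij}\frac{1-\tau}{1+\tau},\qquad c_j\int_{L_j}g_i'=O(\tau).$$
The second estimate holds because $c_j|L_j|\le\sqrt{b_j}$ and the slope on $L_j$ is $O(1/\sqrt{a_{j+1}})$. Thus $d_{ij}=Q_{ij}+O(\tau)$, and G2 holds for small $\tau$.

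Put $\mathcal D_i=\mathcal D_{g_i}$. For every $u$, the vector $(g_i(u))_i$ lies in the closed convex cone generated by the columns of $Q$. Hence so does $(\mathcal D_i(X))_i$ for every $X$. Inequality (2) is bilinear in two such vectors and holds for the columns, so the disparity is at most $\kappa$.

For the CVaR pair we make a different choice. Take $h>0$ with $3h\le\min\{\alpha,1-\beta\}$. Use the blocks $[0,2h]$ and $[1-2h,1]$, with $L_1=[1-3h,1-2h]$ and $L_2=[2h,3h]$. The values of $T_\beta$ and $T_\alpha$ at the two midpoints form the matrix
$$\begin{pmatrix}h/o(\beta)&h\\ h/o(\alpha)&h\end{pmatrix}.$$
It has the same cross ratios as $Q$, so it becomes $Q$ after rows and columns are rescaled. This gives G1, with $g_1$ a multiple of $T_\beta$ and $g_2$ a multiple of $T_\alpha$.

Here $c_j|\int_{J_j}g_i'|=Q_{ij}$, and $g_i'$ has opposite signs on $J_j$ and $L_j$. Thus $d_{ij}>Q_{ij}$, which gives G2. The disparity is at most $\kappa$ by (11).

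*Step 3: the payoffs.* In either case put
$$A_j=[0,a_j]\cup K_j,\qquad I_j=[0,a_j]\cup J_j,$$
$$X_j=-c_j1_{A_j},\qquad Y_j=-c_j1_{I_j},\qquad Y=\sum_jY_j.$$
Both families of events increase with $j$, and $|A_j|=|I_j|=u_j$. So $Y$ has the distribution of $M=\sum_jX_j$. By G1 we have $\mathcal D_i(X_j)=Q_{ij}$, which also shows that the disparity is exactly $\kappa$.

*Step 4: supporting functionals.* Fix $i$ and start with $Z=g_i'$. By G1,
$$\phi_Z(X_j)=\phi_Z(Y_j)=Q_{ij}\quad\text{for every }j.$$
The sets $N_j=[a_j,b_j]\cup L_j$ do not overlap. Each $N_j$ lies inside $A_k\cap I_k$ for $k>j$ and outside $A_k\cup I_k$ for $k<j$. Of the $2m$ numbers just displayed, a rearrangement of $Z$ within $N_j$ can therefore change only $\phi_Z(X_j)$ and $\phi_Z(Y_j)$.

Suppose $L_j$ lies to the right of its block, where the slope is no larger than on the block. Exchanging the values of $Z$ on $L_j$ and $K_j$ lowers $\phi_Z(X_j)$ by $d_{ij}$ and preserves $\phi_Z(Y_j)$. Exchanging those on $L_j$ and $J_j$ lowers $\phi_Z(Y_j)$ by $d_{ij}$ and preserves $\phi_Z(X_j)$. If instead $L_j$ lies to the left, it is contained in $A_j\cap I_j$ and the slope on it is no smaller. The same statements then hold with $J_j$ and $K_j$ interchanged.

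On $N_j$ with $j\ne i$, use the exchange that lowers $\phi_Z(X_j)$. On $N_i$, use the one that lowers $\phi_Z(Y_i)$. These $m$ exchanges can be made or omitted independently. Take convex combinations of the resulting functions. By (13) and (15), we obtain linear functionals $\phi\le\mathcal D_i$ on the bounded random variables, vanishing on constants, with $\phi(X_i)=s_i$ and with any prescribed values
$$\phi(X_j)\in[Q_{ij}-d_{ij},\,Q_{ij}]\quad(j\ne i),\qquad\phi(Y)\in[\Lambda-d_{ii},\,\Lambda]. \tag{16}$$
By (15) and G2, the interval for $X_j$ contains $s_j$ in its interior, and $d_{ii}>0$.

*Step 5: the market.* If a linear combination of $X_1,\dots,X_m,Y$ is constant, all the functionals in (16) vanish on it. Varying them shows that every coefficient other than that of $X_i$ is zero, and $\phi(X_i)>0$ disposes of the remaining one. So these variables are linearly independent modulo constants.

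Let $\eta=\min\{\Lambda-1,d_{11},\dots,d_{mm}\}$. For $\lambda\in(\Lambda-\eta,\Lambda]$, define $\mu(X_j)=s_j$ and $\mu(Y)=\lambda$. By (16), for every $i$ we have $\mu\le\mathcal D_i$ on $\mathcal V$, with equality at $X_i$. If $\lambda<\Lambda$, the values of $\mu$ are interior to the intervals in (16), so the hypothesis of Proposition 3(c) holds too.

Proposition 3 now gives all three assertions. Dividing each $\mathcal D_i$ by a positive constant makes it a mixed CVaR deviation, or the stated CVaR deviation, without affecting them. □

Taking $\lambda=\Lambda$ and using Proposition 1, we see that the constants $1/\Lambda(s,\kappa)$ and $1/\Lambda_m(\kappa)$ in Theorem 2 cannot be raised, even if the blend may be judged by any law-invariant measure. Equal shares with $m=n-1$ give the same conclusion for Theorem 3 when $n\ge3$. The CVaR pair with equal shares gives it for Theorem 4, and repeating a measure extends that example to any $m\ge2$. By part (c), the bounds are approached arbitrarily closely without any choice among tied optimal portfolios.

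The mechanism is easy to see for the CVaR pair. Up to constants, $X_1$ is a rare loss and $X_2$ is a rare gain. Each is held by the class that minds it relatively less, so each carries a low premium. The twin $Y$ contains the same two risks on other events, but the traded instruments cannot separate them. Whoever buys it must also take the part they dislike, so it can offer a much higher premium without being preferred.

These markets clear. Give class $j$ the wealth $1/m$ and the premium target $\Delta(x^j)$. The risky holdings then sum to the supply $e/n$, and the risk-free holdings sum to zero.

The prices $\pi_j$ are restricted only by their sum. When $\lambda<\Lambda$, a class with $\pi_j<0$ has a master fund of negative type and none of positive type. A class with $\pi_j=0$ has a basic fund of price zero at all rates near $r_0$, so $r_0$ lies inside its threshold gap in the sense of [15, Theorem 5]. All classes but one can be in these situations while every risky instrument is in positive supply.

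## 6 Example with Standard Deviation and CVaR

The disparity of $\sigma$ and $\mathcal C_\alpha$ is infinite, since $\sigma/\mathcal C_\alpha$ is unbounded on indicators of rare events. Theorem 2 therefore gives no bound for this pair that is uniform over markets. We show that none exists.

**Theorem 6** (unbounded loss). *For every $\alpha\in(0,1)$ there are regular markets with three risky instruments in which the basic funds for $\sigma$ and $\mathcal C_\alpha$ are unique and have positive price, the portfolio $e/3$ is a blend of them, and this blend has a $\lambda$-twin with $\lambda$ arbitrarily large.*

**Proof.** Partition $\Omega$ into events $A,A',F$ of probabilities $q,q,1-2q$. Let $\xi,\xi'$ be independent symmetric signs, independent of the partition. The variables
$$S=\frac{\xi1_A}{\sqrt q},\qquad S'=\frac{\xi1_{A'}}{\sqrt q},\qquad U=\frac{\xi1_F}{\sqrt{1-2q}},\qquad U'=\frac{\xi'1_F}{\sqrt{1-2q}}$$
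are centered and orthonormal. Their joint distribution is unchanged when primed and unprimed variables are interchanged. For large $K$ put
$$X_1=U+S+K^{-1}S',\qquad X_2=KS',\qquad Y=U'+S'+(K+K^{-1})S.$$
These are linearly independent modulo constants, and $Y$ has the distribution of $X_1+X_2$.

Let $\mu(V)=E[X_1V]$. Then
$$\mu(X_1)=2+K^{-2},\qquad\mu(X_2)=1,\qquad\mu(Y)=K+2K^{-1}.$$
The ratio $\lambda=(K+2K^{-1})/(3+K^{-2})$ tends to infinity with $K$. Apply Proposition 3 with $\pi_1=\pi_2=1/2$. By (12) and the Cauchy–Schwarz inequality, $X_1$ gives the unique basic fund for $\sigma$.

It remains to treat $\mathcal C_\alpha$. Fix $K$ and let $q$ be small. Then
$$\theta:=\mathcal C_\alpha(X_2)=\frac{K\sqrt q}{2\alpha}.$$
Every $Z$ with $EZ=0$ and $-1\le Z\le1/\alpha-1$ is admissible for $T_\alpha$. On $A'$, set $Z=1/\alpha-1$ where $\xi=-1$ and $Z=-1$ where $\xi=1$. Off $A'$, set $Z=z_0-vU-v'U'$, where the constant $z_0=O(q)$ makes the mean zero. This gives
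$$\phi_Z(X_1)=v+\theta K^{-2},\qquad\phi_Z(X_2)=\theta,\qquad\phi_Z(Y)=v'+\theta K^{-1}.$$
For $v=2\theta$ and $v'=(K+K^{-1})\theta$ we get $\phi_Z=\theta\mu$ on $\mathcal V$.

When $q$ is small, this $Z$ lies strictly between its two bounds off $A'$. It therefore remains admissible when $v$ and $v'$ are perturbed. By (13), the measure $\mathcal C_\alpha/\theta$ satisfies the hypotheses of Proposition 3(b) and (c) at $X_2$. Hence $X_2$ gives the unique basic fund for $\mathcal C_\alpha$. □

## 7 Conclusions

A blend of master funds need not be the master fund of any law-invariant deviation measure, even when the investors differ only in their CVaR levels. For given finite disparity and given shares, the worst loss is exactly the factor determined by (3). Expanding that equation gives
$$\Lambda(s,\kappa)=1+\tfrac12\Big(1-\sum_js_j^2\Big)(\kappa-1)+O\big((\kappa-1)^2\big).$$
The worst loss is thus of first order in the disagreement, and it is greatest when the classes have equal shares.

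These are worst-case statements, and a particular market or family of measures may do much better. They do show that calibrating a single law-invariant deviation measure to the market portfolio rests on an assumption that individual optimality and market clearing do not supply.

## References

[1] C. ACERBI, Spectral Measures of Risk: A Coherent Representation of Subjective Risk Aversion, *Journal of Banking and Finance* **26** (2002), 1505–1518.

[2] G. BIRKHOFF, Extensions of Jentzsch's Theorem, *Transactions of the American Mathematical Society* **85** (1957), 219–227.

[3] S.N. COHEN, E. FAUSTI, Hyperbolic Contractivity and the Hilbert Metric on Probability Measures, arXiv:2309.02413.

[4] P.H. DYBVIG, Distributional Analysis of Portfolio Choice, *Journal of Business* **61** (1988), 369–393.

[5] P.H. DYBVIG, S.A. ROSS, Portfolio Efficient Sets, *Econometrica* **50** (1982), 1525–1546.

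[6] W. FENCHEL, Über Krümmung und Windung geschlossener Raumkurven, *Mathematische Annalen* **101** (1929), 238–252. The original source of the refinement quoted from [17].

[7] B. GRECHUK, M. ZABARANKIN, Inverse Portfolio Problem with Mean-Deviation Model, *European Journal of Operational Research* **234** (2014), 481–490.

[8] E. HOPF, An Inequality for Positive Linear Integral Operators, *Journal of Mathematics and Mechanics* **12** (1963), 683–692.

[9] K. KALINCHENKO, S. URYASEV, R.T. ROCKAFELLAR, Calibrating Risk Preferences with the Generalized Capital Asset Pricing Model Based on Mixed Conditional Value-at-Risk Deviation, *Journal of Risk* **15** (2012), 45–70.

[10] A. LIZYAYEV, Stochastic Dominance: Convexity and Some Efficiency Tests, Tinbergen Institute Discussion Paper 2009-112/2, 2009.

[11] A. MAKUR, J. SINGH, Doeblin Coefficients and Related Measures, arXiv:2309.08475.

[12] C.D. MEYER, Stochastic Complementation, Uncoupling Markov Chains, and the Theory of Nearly Reducible Systems, *SIAM Review* **31** (1989), 240–272.

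[13] T. POST, Empirical Tests for Stochastic Dominance Efficiency, *The Journal of Finance* **58** (2003), 1905–1931.

[14] R.T. ROCKAFELLAR, S. URYASEV, M. ZABARANKIN, Generalized Deviations in Risk Analysis, *Finance and Stochastics* **10** (2006), 51–74.

[15] R.T. ROCKAFELLAR, S. URYASEV, M. ZABARANKIN, Master Funds in Portfolio Analysis with General Deviation Measures, *Journal of Banking and Finance* **30** (2006), 743–778. Numbered results refer to the version of July 5, 2004.

[16] R.T. ROCKAFELLAR, S. URYASEV, M. ZABARANKIN, Equilibrium with Investors Using a Diversity of Deviation Measures, *Journal of Banking and Finance* **31** (2007), 3251–3268.

[17] R.T. ROCKAFELLAR, R.J-B. WETS, *Variational Analysis*, Springer, 1998.
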